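# THE MINIMAX CONSTANT FOR REPETITIVE PLAY IN TWO-STATE STATISTICAL GAMES ON LARGE FINITE SAMPLE SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This paper studies how small the regret can be made in the repetitive game of Van Ryzin [12]. A statistician meets the same finite decision problem $N$ times. Nature's states form an arbitrary sequence, fixed in advance, and each state is disclosed after the corresponding decision. The distributions of the observation under the various states are unknown. The regret is the average risk minus the Bayes risk against the empirical distribution of the states.

Van Ryzin substitutes empirical distributions into a Bayes rule. His Theorem 5.1 gives regret $O(N^{-1/2})$ for non-degenerate discrete distributions $f_\theta$, with a constant involving the sums $\sum_x f_\theta(x)^{1/2}$. On a sample space of $K$ points these sums can be as large as $K^{1/2}$. We seek the best coefficient of $(K/N)^{1/2}$ that any procedure can guarantee as $K\to\infty$ and $N/K\to\infty$.

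Exact coefficients are known in simpler problems. For predicting an arbitrary binary sequence without observations, a special case of Hannan's problem [8], Cover [5] found the coefficient $(2\pi)^{-1/2}\approx0.3989$. For an i.i.d. binary sequence, with regret measured from the true Bayes risk, it is $c\approx0.2649$; see Bather [2] and Kobzar and Kohn [9]. For a single decision based on an i.i.d. training sample on $K$ points, Kontorovich and Pinelis [10] obtained $0.16997\ldots$ and showed that the substitution rule attains it. For changing unknown distributions, [3], [13] and [14] give regret bounds in much wider models, but do not determine the leading constant.

We prove the following, always as $K\to\infty$ and $N/K\to\infty$.

(a) For two states and any finite loss matrix without a dominant action, the minimax regret over all distributions and all state sequences is $(c\Lambda+o(1))(K/N)^{1/2}$. Here $\Lambda$ is an explicit function of the matrix, equal to 1 for zero-one loss. The value is the same when the states are known to be i.i.d. Thus Nature's freedom to arrange the states is worth nothing, even in the constant.

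(b) In each such game Van Ryzin's procedure has worst-case coefficient at least $\Lambda(2\pi)^{-1/2}$, which is more than 1.5 times the optimum. For zero-one loss, no procedure that consults only the past visits to the current sample point attains the optimum.

(c) The equality in (a) does not extend to three states. In a three-state game with zero-one loss, the coefficient is $c$ for i.i.d. states and greater than $0.275$ for arbitrary sequences.

Section 2 fixes notation, Section 3 defines the optimal procedure, and Section 4 contains the lemmas. The upper bound is proved in Section 5. Section 6 completes (a) and proves (b), and Section 7 proves (c). Section 8 lists the limitations of the results.

The main contribution is the upper bound in (a). The procedure ranks the sample points and learns where to cut the ranking. It can therefore compete with rules that hold one of the two error probabilities fixed, and Nature gains nothing by rearranging the states against such rules. Fixing an error probability amounts to selecting a prescribed quota of points. Lemmas 4.1 and 4.2 show that a quota does not raise the worst-case cumulative cost of learning.

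Several ingredients are borrowed. Sequential adjustment of a classifier's cut-off appears in work on label shift [1], [15]. The splitting of a two-state problem into two-action problems is classical; compare Schervish [11]. Lemma 6.1 uses the familiar prior with an independent sign at each point, as in [7] and [10].

**2. Preliminaries.** The states are $\theta\in\{0,\dots,m-1\}$, the actions $d$ range over a finite set, and the loss is $L(\theta,d)$. Each $f_\theta$ is a probability function on $\{1,\dots,K\}$. Given the sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, the observations $X_k$ are independent with laws $f_{\theta_k}$. A procedure $\mathbf t$ chooses a randomized action at stage $k$ from $\theta_1,\dots,\theta_{k-1}$ and $X_1,\dots,X_k$.

Let $R_N$ be the expected average loss over $N$ stages, and let $p_N$ be the empirical distribution of $\theta_1,\dots,\theta_N$. The Bayes envelope and the regret are

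$$\phi(f,\xi)=\sum_x\min_d\sum_\theta\xi_\theta f_\theta(x)L(\theta,d),\qquad D_N(f,\boldsymbol\theta,\mathbf t)=R_N-\phi(f,p_N).\tag{2.1}$$

With $E_\xi$ denoting expectation over states that are i.i.d. with law $\xi$, put

$$V=\inf_{\mathbf t}\sup_{f,\boldsymbol\theta}D_N,\qquad V^0=\inf_{\mathbf t}\sup_{f,\xi}E_\xi D_N.\tag{2.2}$$

Clearly $V^0\le V$. Unless otherwise stated, limits are taken as $K\to\infty$ and $N/K\to\infty$, with no other relation between $K$ and $N$. Van Ryzin's procedure $\mathbf t^*$ takes at stage $k$ any action minimizing $\sum_{i<k}L(\theta_i,d)\,1\{X_i=X_k\}$.

Let $Q$ be the upper tail of the standard normal law. It is log-concave, so $-Q'/Q$ is positive and increasing. Define

$$h(\delta,t)=\delta Q(\delta t^{1/2}),\qquad c=\max_{\delta>0}\int_0^1h(\delta,t)\,dt.\tag{2.3}$$

The integral equals $\Gamma(\delta^2)/\delta$, where

$$\Gamma(u)=\int_0^uQ(v^{1/2})\,dv=\tfrac12+(u-1)Q(u^{1/2})-(u/2\pi)^{1/2}e^{-u/2}.\tag{2.4}$$

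The maximum is attained at $\delta_*\approx1.247$, and $c\approx0.2649$.

When $m=2$ we assume that no action is best in both states. Consider the convex hull of the points $(L(0,d),L(1,d))$. Let $d_0,\dots,d_J$ give its admissible extreme points, in increasing order of $L(0,\cdot)$. For $1\le i\le J$ put

$$a_i=L(1,d_{i-1})-L(1,d_i),\quad b_i=L(0,d_i)-L(0,d_{i-1}),\quad \Lambda=\max_i(a_ib_i)^{1/2}.\tag{2.5}$$

The $a_i$ and $b_i$ are positive, and $a_i/b_i$ is strictly decreasing.

We use two published facts about randomized choice among experts with losses in $[0,1]$. Both hold for every sequence of losses, the forecaster's loss being averaged over its own randomization.

(A) With $r$ experts and $T$ stages, exponential weighting keeps the cumulative loss within $(T\log r)^{1/2}$ of that of the best expert at every stage up to $T$ ([4], Theorem 2.2).

(B) With two experts there is a forecaster whose cumulative loss is at every stage at most $L^*+C(1+\sqrt{L^*})$. Here $L^*$ is the smaller of the experts' cumulative losses and $C$ is absolute ([6], Theorem 8).

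Below, $C$ and the constants in $O(\cdot)$ depend at most on $L$, while $C_\epsilon$ may also depend on $\epsilon$.

**3. A sequential strategy based on ranking.** Consider first the *$(a,b)$-game*, with two states and two actions. Action 0 costs $a$ in state 1, action 1 costs $b$ in state 0, and the other losses are zero. The *fallback rule* runs a separate copy of (B) at each sample point, with the two actions as experts. It is updated at every stage, whether or not it is followed.

Fix $0<\epsilon\le1/10$. Put $T_0=0$, $T_1=1$ and $T_{j+1}=\lceil(1+\epsilon^2)T_j\rceil$ for $j\ge1$. Block $j$ consists of the stages $T_j<k\le T_{j+1}$. Cover $[\epsilon/K,1/(\epsilon K)]$ by the fewest intervals of the form

$$I_i=[\epsilon(1+\epsilon)^i/K,\ \epsilon(1+\epsilon)^{i+1}/K),\qquad i=0,1,\dots.$$

Their number depends only on $\epsilon$.

At the start of block $j$, call $\ell\in\{1,2,4,\dots\}$ *available* if $\ell\ge\epsilon T_j/2$ and each state has occurred at least $2\ell$ times. At most $\log_2(1/\epsilon)$ values are available. For each of them make the following construction.

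The first $\ell$ observations in each state form the *pilot sample*, with empirical distributions $\tilde f_0,\tilde f_1$. The other observations up to stage $T_j$ have empirical distributions $\hat f_0,\hat f_1$. A *stratum* is a set $\{x:\tilde f_0(x)\in I_i,\ \tilde f_1(x)\in I_{i'}\}$. Points in no stratum are *exceptional*.

An expert for block $j$ chooses an available $\ell$ and, for each stratum, an open or closed half-plane. The whole plane and the empty set are allowed. At a point $x$ of a stratum, the expert takes action 1 exactly when $(\hat f_0(x),\hat f_1(x))$ lies in the chosen half-plane. At exceptional points it follows the fallback rule. One further expert follows the fallback rule everywhere.

Half-planes cut at most $(K+1)^3$ subsets from $K$ points. Hence the logarithm of the number of distinct experts is at most $C_\epsilon\log K$ for $K\ge2$. The procedure $\mathbf t^\epsilon$ applies (A) to these experts, starting afresh in each block. It does not use $N$.

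For a general two-state game, run this procedure in each of the $(a_i,b_i)$-games. At a given stage let $e_i$ be the probability of action 1 in game $i$, and put

$$v(e)=\Big(L(0,d_0)+\sum_ib_ie_i,\ \ L(1,d_J)+\sum_ia_i(1-e_i)\Big).$$

Choose $e'=(1,\dots,1,\gamma,0,\dots,0)\in[0,1]^J$ with $\sum b_ie_i'=\sum b_ie_i$. Since $a_i/b_i$ decreases, $v(e')\le v(e)$ in both coordinates. Also $v(e')$ is the loss vector of a mixture of two adjacent actions $d_i$, and $\mathbf t^\epsilon$ plays this mixture. The same domination shows that, for $w_0,w_1\ge0$,

$$\min_d\{w_0L(0,d)+w_1L(1,d)\}=w_0L(0,d_0)+w_1L(1,d_J)+\sum_i\min(b_iw_0,a_iw_1).$$

Therefore, if $D_N^{(i)}$ is the regret in game $i$,

$$D_N(f,\boldsymbol\theta,\mathbf t^\epsilon)\le\sum_{i=1}^JD_N^{(i)}.\tag{3.1}$$

**4. Three lemmas.** The definition of $c$ gives $\int_0^1Eh(\delta,t)\,dt\le c$ for a random $\delta$. We need the stronger fact that the mean can be replaced by the root mean square.

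LEMMA 4.1. *For every positive random variable $\delta$,*

$$\int_0^1\{Eh(\delta,t)^2\}^{1/2}\,dt\le c.\tag{4.1}$$

PROOF. Let $F(\delta)=\int_0^1h(\delta,t)^2/h(\delta_*,t)\,dt$. By the Schwarz inequality the left side of (4.1) is at most $\{c\,EF(\delta)\}^{1/2}$. Now $F(\delta_*)=c$, and

$$F'(\delta_*)=2\int_0^1\partial_\delta h(\delta_*,t)\,dt=0.$$

It suffices to show that this stationary point is the global maximum.

Put $A(z)=z^2Q(z)^2$ and $B(r)=1/Q(\delta_*r)$. The substitution $t=r^2$ gives

$$F(\delta)=\frac2{\delta_*}\int_0^1A(\delta r)B(r)\,\frac{dr}r.$$

Differentiating and then integrating by parts, we obtain

$$\delta F'(\delta)=\frac{2A(\delta)}{\delta_*}\Big\{B(1)-\int_0^1r^2\Big(\frac{Q(\delta r)}{Q(\delta)}\Big)^2B'(r)\,dr\Big\}.$$

For $0<r<1$, the ratio $Q(\delta r)/Q(\delta)$ increases strictly in $\delta$, because $-Q'/Q$ is positive and increasing. Since $B'>0$, the expression in braces decreases strictly. It vanishes at $\delta_*$, so $F$ increases up to $\delta_*$ and decreases afterwards. ∎

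The next lemma bounds the cost of selection under a quota.

LEMMA 4.2. *Let $\Delta_x$ be real numbers indexed by a finite set $G$. Suppose $H=\{x:\Delta_x>0\}$ and $H'=G\setminus H$ are non-empty. Let $\sigma>0$, $0<\eta\le1$ and $1\le\omega_x\le1+\eta$. Let $Y_x=\Delta_x+\sigma Z_x$, where the $Z_x$, not necessarily independent, satisfy*

$$\sup_y|P(Z_x>y)-Q(y)|\le\eta,\qquad EZ_x^4\le10.$$

*Then there are $\rho$ and $\gamma\in[0,1]$ such that $\pi(x)=P(Y_x>\rho)+\gamma P(Y_x=\rho)$ satisfies*

$$\sum_G\omega_x\{1_H(x)-\pi(x)\}=0,\tag{4.2}$$

$$\sum_G\Delta_x\{1_H(x)-\pi(x)\}\le|G|\Big[\big\{\operatorname{av}\Delta_{xx'}^2Q(\Delta_{xx'}/\sigma)^2\big\}^{1/2}+C\eta^{1/4}\sigma\Big].\tag{4.3}$$

*Here $\Delta_{xx'}=(\Delta_x-\Delta_{x'})/2$, and $\operatorname{av}$ is the unweighted average over $(x,x')\in H\times H'$.*

PROOF. Since $0<\sum_H\omega_x<\sum_G\omega_x$, a randomized quantile of the $\omega$-weighted mixture of the laws of the $Y_x$ gives (4.2).

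Put $q_x=|1_H(x)-\pi(x)|$. By (4.2), the sums $\sum_H\omega_xq_x$ and $\sum_{H'}\omega_xq_x$ have a common value $e$. If $e=0$, the left side of (4.3) vanishes. Otherwise it is at most

$$\begin{aligned}\sum_G\omega_x|\Delta_x|q_x&=\frac2e\sum_{H\times H'}\omega_x\omega_{x'}q_xq_{x'}\Delta_{xx'}\\&\le2\Big\{\sum_{H\times H'}\omega_x\omega_{x'}q_xq_{x'}\Delta_{xx'}^2\Big\}^{1/2}\\&\le(1+\eta)|G|\{\operatorname{av}q_xq_{x'}\Delta_{xx'}^2\}^{1/2}.\end{aligned}\tag{4.4}$$

The first inequality is Schwarz's, with $\sum\omega_x\omega_{x'}q_xq_{x'}=e^2$. The second uses $4|H||H'|\le|G|^2$.

Fix a pair and put $y=(\Delta_x-\rho)/\sigma$ and $y'=(\rho-\Delta_{x'})/\sigma$. Their mean is $z=\Delta_{xx'}/\sigma>0$, which does not involve $\rho$. By log-concavity,

$$q_xq_{x'}\le\{Q(y)+\eta\}\{Q(y')+\eta\}\le Q(z)^2+3\eta.$$

One of $y,y'$ is at least $z$, so Markov's inequality also gives $q_xq_{x'}\le10z^{-4}$. Hence

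$$z^2q_xq_{x'}\le z^2Q(z)^2+\min(3\eta z^2,10z^{-2})\le z^2Q(z)^2+6\eta^{1/2}.$$

Insert this in (4.4). Since $zQ(z)\le1$, the factor $1+\eta$ can be absorbed in the last term of (4.3). ∎

The last lemma is a standard instance of local asymptotic normality.

LEMMA 4.3. *In each row of a triangular array, let the observations be independent under both $P_+$ and $P_-$. Let the $i$th have density $1\pm\psi_i$ under $P_\pm$ with respect to a probability measure $P_i$. If $\max_i\|\psi_i\|_\infty\to0$ and $\sum_i\int\psi_i^2\,dP_i\to I\in(0,\infty)$, then*

$$\tfrac12\int\min(dP_+,dP_-)\to Q(I^{1/2}).$$

PROOF. The log likelihood ratio is $\sum_i\{2\psi_i+O(|\psi_i|^3)\}$. By Lindeberg's theorem it is asymptotically normal under $P_\pm$, with mean $\pm2I$ and variance $4I$. The displayed integral is the average error probability of the test based on its sign. ∎

**5. The upper bound for two states.**

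THEOREM 5.1. *Let $m=2$ and $\eta>0$. There are $\epsilon$ and $K_0$, depending only on $\eta$ and $L$, such that for $K\ge K_0$, $N\ge K_0K$, and all $f$ and $\boldsymbol\theta$,*

$$D_N(f,\boldsymbol\theta,\mathbf t^\epsilon)\le c\Lambda N^{-1/2}\sum_x\{p_{N0}f_0(x)+p_{N1}f_1(x)\}^{1/2}+\eta(K/N)^{1/2}.\tag{5.1}$$

*In particular, $D_N\le(c\Lambda+\eta)(K/N)^{1/2}$.*

PROOF. Throughout, $\epsilon$ is small, and $K$ and $N/K$ are large in terms of $\epsilon$ and $L$.

Begin with the $(a,b)$-game. Let $N_\theta=Np_{N\theta}$ and put

$$\lambda_x=aN_1f_1(x),\quad\mu_x=bN_0f_0(x),\quad\Delta_x=\lambda_x-\mu_x,\quad w_x=N_0f_0(x)+N_1f_1(x).$$

Let $H=\{x:\Delta_x>0\}$. The fixed rule $1_H$ has total risk $N\phi(f,p_N)$. By *excess* we mean loss minus the loss of this rule.

Let $\mathcal C=\{x:\mu_x>0,\ |\lambda_x/\mu_x-1|\le10\epsilon\}$. We shall prove

$$ND_N\le c(ab)^{1/2}\sum_{\mathcal C}w_x^{1/2}+C\epsilon^{1/4}(KN)^{1/2}+C_\epsilon\{K+(N\log K)^{1/2}\}.\tag{5.2}$$

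(i) *The comparison strategy.* By (A) and the geometric growth of $T_j$, the procedure loses at most $C_\epsilon(N\log K)^{1/2}$ more than any choice of one expert per block. This holds for all data. The choice may therefore be randomized, and may depend on $f$, $\boldsymbol\theta$, $N$ and the observations.

Let $\ell$ be the power of two in $(\epsilon N/2,\epsilon N]$. Let $\tau$ be the first $T_j<N$ by which both states have occurred $2\ell$ times, or $\tau=N$ if there is none. One of the states occurs at most $2\ell+\epsilon^2N+1\le3\epsilon N$ times up to $\tau$. Moreover $\ell$ is available whenever $\tau\le T_j<N$.

We compare with the fallback rule up to $\tau$, followed by experts using this $\ell$. Their strata are the same in all blocks. Their half-planes will be chosen in (iii).

Call $x$ *misjudged* if, for some $\theta$,

$$|\tilde f_\theta(x)-f_\theta(x)|>\epsilon\max\{f_\theta(x),\epsilon/K\}.$$

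Chebyshev's inequality gives

$$P(x\text{ is misjudged})\le2K/(\ell\epsilon^3)\le C_\epsilon K/N.\tag{5.3}$$

If $\tau=N$, no pilot sample is used and only the first estimate in (ii) is needed.

(ii) *The fallback rule.* Let $M_x(k)$ be the smaller of the numbers of times $x$ has been observed in the two states by stage $k$. By (B), the excess of the fallback rule at $x$ up to stage $k$ is at most $C\{1+M_x(k)^{1/2}\}$, for all data. Since $\sum_xM_x(\tau)\le3\epsilon N$, its excess up to $\tau$ on any set of points is at most $CK+C(\epsilon KN)^{1/2}$.

At exceptional points the fallback rule is followed through stage $N$. An exceptional point that is not misjudged satisfies

$$\min_\theta f_\theta(x)\le2\epsilon/K\qquad\text{or}\qquad\max_\theta f_\theta(x)\ge1/(2\epsilon K).$$

Points of the first kind have $EM_x(N)\le2\epsilon N/K$. There are at most $4\epsilon K$ points of the second kind, and $\sum_xM_x(N)\le N$. Each kind thus contributes at most $C(\epsilon KN)^{1/2}$ to $E\sum M_x(N)^{1/2}$. By (5.3) and the Schwarz inequality, misjudged points contribute at most $C_\epsilon K$.

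The total expected excess from following the fallback rule is therefore at most $C(\epsilon KN)^{1/2}+C_\epsilon K$.

(iii) *One stratum in one block.* From now on condition on the pilot sample, which is independent of all other observations. Consider a block with $\tau\le T_j<N$, truncated at $N$. Let it contain $\alpha_jN_1$ ones and $\beta_jN_0$ zeros.

Suppose the comparison expert takes action 1 at a non-exceptional point $x$ with conditional probability $\pi_j(x)$. Its action at $x$ is determined before the block begins. Its conditional expected excess at $x$ during the block is therefore

$$(\alpha_j\lambda_x-\beta_j\mu_x)\{1_H(x)-\pi_j(x)\}.\tag{5.4}$$

Summed over blocks, this is at most $\lambda_x+\mu_x$. By (5.3), misjudged points again contribute at most $C_\epsilon K$ in expectation, whatever the half-planes.

Fix a stratum, and let $G$ consist of its points that are not misjudged. On $G$ we have $1-\epsilon\le f_\theta/\tilde f_\theta\le(1-\epsilon)^{-1}$. Hence, for $x,x'\in G$,

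$$\epsilon/(2K)\le f_\theta(x)\le2/(\epsilon K),\qquad f_\theta(x)/f_\theta(x')\le1+4\epsilon.\tag{5.5}$$

If $G\subset H$ or $G\cap H=\emptyset$, choose the whole plane or the empty set respectively. The excess on $G$ is then zero.

Otherwise the intervals spanned by the values $\lambda_x$ and by the values $\mu_x$ on $G$ have a common point $\nu$. By (5.5), all these values are within a factor $1+4\epsilon$ of $\nu$. It follows that

$$G\subset\mathcal C,\qquad(a+b)\nu=\{1+O(\epsilon)\}\,ab\,w_x\quad(x\in G).\tag{5.6}$$

Let $n_{j\theta}$ be the number of observations in $\hat f_\theta$, so that $\ell\le n_{j\theta}\le N_\theta$. Define

$$Y_x=aN_1\hat f_1(x)-bN_0\hat f_0(x),\qquad\sigma_j^2=\nu\,(aN_1/n_{j1}+bN_0/n_{j0}).$$

For $x\in G$, the mean of $Y_x$ is $\Delta_x$. By (5.5), its variance is $\{1+O(\epsilon)\}\sigma_j^2$ once $K\ge2/\epsilon^2$. It is a sum of independent terms bounded by $C/\epsilon$, while $\sigma_j^2\ge(a+b)\nu\ge\epsilon^2N/(CK)$.

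The Berry-Esseen theorem and the usual expansion of the fourth moment now show that $Z_x=(Y_x-\Delta_x)/\sigma_j$ meets the conditions of Lemma 4.2, with $C\epsilon$ in place of $\eta$. Apply that lemma with weights proportional to $\mu_x$ if $\alpha_j\le\beta_j$, and to $\lambda_x$ otherwise. The resulting rule is a mixture of an open and a closed half-plane, so it is a permitted choice.

By (4.2), the term of (5.4) carrying the larger of $\alpha_j,\beta_j$ sums to zero over $G$. With $u_j=\min(\alpha_j,\beta_j)$, the expected excess on $G$ in the block thus equals

$$u_j\sum_G\Delta_x\{1_H(x)-\pi_j(x)\},$$

and by (4.3) this is at most

$$u_j|G|\Big[\big\{\operatorname{av}\Delta_{xx'}^2Q(\Delta_{xx'}/\sigma_j)^2\big\}^{1/2}+C\epsilon^{1/4}\sigma_j\Big].\tag{5.7}$$

The average runs over the same pairs in every block.

(iv) *Summation over blocks.* Put $t_j=\min(n_{j1}/N_1,n_{j0}/N_0)$. Then $t_j\ge\epsilon/2$ and $t_j+u_j\le\min(t_{j+1},1)$. The intervals $[t_j,t_j+u_j)$ are therefore disjoint subsets of $[0,1]$, however the states are arranged.

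The length of the block is $\alpha_jN_1+\beta_jN_0\ge u_jN$. Hence $u_j\le2\epsilon^2\le4\epsilon t_j$. With $s^2=(1+4\epsilon)(a+b)\nu$, we obtain

$$\sigma_j^2\le(a+b)\nu/t_j\le s^2/t\qquad(t_j\le t<t_j+u_j).$$

The bound (5.7) increases with $\sigma_j$. Its sum over $j$ is consequently at most

$$|G|s\int_0^1\Big[\{\operatorname{av}h(\Delta_{xx'}/s,t)^2\}^{1/2}+C\epsilon^{1/4}t^{-1/2}\Big]dt\le|G|s\,(c+C\epsilon^{1/4}),$$

by Lemma 4.1. Sum over strata, using (5.6) and $\sum_xw_x^{1/2}\le(KN)^{1/2}$. The resulting bound does not depend on the pilot sample. Together with (i) and (ii), it proves (5.2).

(v) *The general loss matrix.* The ratios $a_i/b_i$ are distinct. For small $\epsilon$, the sets $\mathcal C$ belonging to different games are therefore disjoint. Add the bounds (5.2) and use (3.1). Choosing first $\epsilon$ and then $K_0$ gives (5.1). The last assertion follows from the Schwarz inequality. ∎

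**6. Lower bounds for two states.** Fix $i$ with $a_ib_i=\Lambda^2$, and write $a=a_i$ and $b=b_i$. Put

$$\xi=(\xi_0,\xi_1)=\frac{(a,b)}{a+b},\qquad z_0=-(b/a)^{1/2},\qquad z_1=(a/b)^{1/2}.$$

Both $d_{i-1}$ and $d_i$ are Bayes against $\xi$. If $y$ has law $\xi$, then $z_y$ has mean 0 and variance 1. Also $L(y,d_{i-1})-L(y,d_i)=\Lambda z_y$.

For use in Section 7, we allow each state to be replaced by a finite class of states with the same losses. Give each state an amplitude $e_\theta>0$. For $y=0,1$, let $\theta(y,t)$ be a state of class $y$, depending on $t\in[0,1]$ as a fixed step function. Define

$$v_r(t)=\sum_y\xi_yz_y^2\,e_{\theta(y,t)}^r\quad(r=1,2),\qquad I(t)=\int_0^tv_2(u)\,du.$$

LEMMA 6.1. *Let $\theta_k=\theta(y_k,k/N)$, where the $y_k$ are i.i.d. with law $\xi$. With $E$ denoting expectation over these states,*

$$\liminf\,(N/K)^{1/2}\inf_{\mathbf t}\sup_fED_N\ge\Lambda\int_0^1v_1(t)\,Q(I(t)^{1/2})\,dt.\tag{6.1}$$

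PROOF. Fix $0<\zeta<1$ and let $\kappa=(1-\zeta)/(K-1)$. Draw independent fair signs $s_1,\dots,s_{K-1}$. For $\theta$ in class $y$, set

$$f_\theta(x)=\kappa\{1+s_xe_\theta z_y(N\kappa)^{-1/2}\},\qquad x<K.$$

Put the remaining mass, which is $\zeta+o(1)$, at the point $K$.

Given the signs, the joint law of $(y_k,X_k)$ has posterior probabilities $\xi+o(1)$, uniformly in the point and the stage. Eventually, therefore, the better of $d_{i-1}$ and $d_i$ is Bayes at each point. At $x<K$, the risk contributed by $d_{i-1}$ minus that contributed by $d_i$ is $s_xg_k$, where

$$g_k=\Lambda(\kappa/N)^{1/2}v_1(k/N)>0.$$

At $K$ this difference is $-g_k\sum_xs_x$. Thus a single rule, depending on the signs, is Bayes at all stages. Its average risk given $\boldsymbol\theta$ is at least $\phi(f,p_N)$. It suffices to bound from below the excess risk over this rule, which is non-negative at every point and stage.

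Fix $k$, a point $x<K$, and all signs except $s_x$. Let $r_\pm(d)\ge0$ be the excess risk contributed by action $d$ at $x$ when $s_x=\pm1$. The two joint laws at $x$ have average $\kappa\xi$, against which $d_i$ is Bayes. Hence

$$r_+(d)+r_-(d)\ge r_+(d_i)+r_-(d_i)=g_k.$$

Let $P_\pm$ be the two laws of the past. Averaged over $s_x$, the excess at $x$ of any procedure is then at least $\frac12g_k\int\min(dP_+,dP_-)$.

Relative to the law obtained by setting $s_x=0$, the pair $(\theta_j,X_j)$ has density $1\pm\psi_j$. Here $\max_j\|\psi_j\|_\infty\to0$, and

$$E\psi_j^2=N^{-1}v_2(j/N)\{1+O(\kappa/\zeta)\},$$

the error term coming from the point $K$. By Lemma 4.3, the excess is at least $g_k\{Q(I(t)^{1/2})-o(1)\}$ when $k/N\to t>0$. This is uniform in $x$, the other signs and the procedure.

Sum over $x$ and $k$, apply Fatou's lemma, and note that $(K-1)\kappa^{1/2}\sim\{(1-\zeta)K\}^{1/2}$. Letting $\zeta\to0$ gives (6.1). ∎

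THEOREM 6.1. *In every two-state game with finitely many actions, none of them best in both states,*

$$\lim\,(N/K)^{1/2}V=\lim\,(N/K)^{1/2}V^0=c\Lambda$$

*as $K\to\infty$ and $N/K\to\infty$.*

PROOF. Use one state in each class, with $e_0=e_1=\delta_*$. The states are then i.i.d., $v_1=\delta_*$ and $I(t)=\delta_*^2t$. Lemma 6.1 gives the lower bound $c\Lambda$ for $V^0$. Theorem 5.1 gives the same upper bound for $V\ge V^0$. ∎

Van Ryzin's procedure misses this value even when the observations carry no information.

THEOREM 6.2. *In the setting of Theorem 6.1, let $f_0=f_1$ be uniform. However ties are broken,*

$$\liminf\,(N/K)^{1/2}\sup_{\boldsymbol\theta}D_N(f,\boldsymbol\theta,\mathbf t^*)\ge\Lambda(2\pi)^{-1/2}.$$

PROOF. Fix $A>0$ and let $T=\lfloor A\Lambda(KN)^{1/2}/a\rfloor=o(N)$. Draw the first $N-T$ states independently from $\xi$, and make the last $T$ equal to 1. We compare with the constant action $d_i$, whose average loss is at least $\phi(f,p_N)$. During the first $N-T$ stages no procedure has smaller expected loss than $d_i$.

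At stage $N-T+j+1$, where $0\le j<T$, let $U_\theta$ count the earlier visits in state $\theta$ to the current point. The action $d$ of $\mathbf t^*$ minimizes $U_0L(0,\cdot)+U_1L(1,\cdot)$, whereas $d_{r-1}$ minimizes $a_rL(0,\cdot)+b_rL(1,\cdot)$. Eliminating $L(0,\cdot)$ between the two inequalities gives

$$(b_rU_0-a_rU_1)\{L(1,d)-L(1,d_{r-1})\}\ge0,\qquad1\le r\le J.\tag{6.2}$$

Uniformly in $j$, $U_1/U_0\to b/a$ in probability. By (6.2) with $r=i+1$, we have $L(1,d)\ge L(1,d_i)$ with probability tending to one. If $i=J$, this always holds. By (6.2) with $r=i$, the expected excess at this stage is then at least

$$aP(aU_1-bU_0<0)-o(1).$$

Given the current point, $aU_1-bU_0$ is a sum of independent bounded variables with mean $aj/K$ and variance $(\Lambda^2+o(1))N/K$. The probability above is therefore $Q(aj/\{\Lambda(KN)^{1/2}\})+o(1)$, uniformly in $j$. Summation gives

$$N\,ED_N\ge\Lambda(KN)^{1/2}\Big\{\int_0^AQ(z)\,dz-o(1)\Big\}.$$

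Some fixed sequence does at least as well for Nature. Finally let $A\to\infty$ and use $\int_0^\infty Q(z)\,dz=(2\pi)^{-1/2}$. ∎

Call a procedure *local* if its action probabilities at stage $k$ depend on the data only through $X_k$ and the pairs $(j,\theta_j)$ with $j<k$ and $X_j=X_k$. It may know $K$, $N$ and $k$. The next result shows that the pooling of sample points in Section 3 cannot be avoided. We use the values

$$\Gamma(0.8)=0.22370\ldots,\qquad\Gamma(1.8)=0.35427\ldots.\tag{6.3}$$

THEOREM 6.3. *For two states and zero-one loss,*

$$\liminf\,(N/K)^{1/2}\inf_{\mathbf t\ \mathrm{local}}\ \sup_{f,\boldsymbol\theta}D_N>0.28>c.$$

PROOF. Let $f_0=f_1$ be uniform. Put $e(t)=1$ for $t\le0.8$ and $e(t)=5^{1/2}$ afterwards, and let $I(t)=\int_0^te(u)^2\,du$. Draw one fair sign $s$. Given $s$, take the variables $2\theta_k-1$ independent, with means $s\,e(k/N)(K/N)^{1/2}$.

The constant action matching $s$ is Bayes at every stage. The other action costs $e(k/N)(K/N)^{1/2}$ more at stage $k$.

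At $x$, a local procedure sees only the variables $W_j=(2\theta_j-1)1\{X_j=x\}$. Lemma 4.3 applies with $\psi_j=e(j/N)(K/N)^{1/2}W_j$. When $k/N\to t>0$, the procedure therefore misses $s$ with average probability at least $Q(I(t)^{1/2})-o(1)$. The lower limit is at least

$$\int_0^1e(t)Q(I(t)^{1/2})\,dt=\Gamma(0.8)+5^{-1/2}\{\Gamma(1.8)-\Gamma(0.8)\}>0.28.\qquad∎$$

**7. Three states.** With a third state, Nature can bring in a new distribution late in the play. This makes arbitrary sequences harder than i.i.d. ones for every procedure.

THEOREM 7.1. *Let the states be $0,1,2$. Let action 0 be correct in state 0 and action 1 in states 1 and 2, with zero-one loss. As $K\to\infty$ and $N/K\to\infty$,*

$$\lim\,(N/K)^{1/2}V^0=c,\qquad\liminf\,(N/K)^{1/2}V>0.275>c.$$

PROOF. The lower bound for $V^0$ follows from Theorem 6.1, since Nature may omit state 2.

For the upper bound, let the states be i.i.d. with any law $\xi$. Merge states 1 and 2, and use $\mathbf t^\epsilon$. Given the merged sequence, the observations are independent, with law $f_0$ or a fixed mixture of $f_1$ and $f_2$. Theorem 5.1 and the concavity of the envelope bound the expected average loss by

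$$\phi(f,\xi)+(c+\eta)(K/N)^{1/2}.$$

Moreover,

$$\phi(f,\xi)-E_\xi\phi(f,p_N)\le E_\xi\|p_N-\xi\|_1\le(3/N)^{1/2}=o((K/N)^{1/2}).$$

Since $\eta$ is arbitrary, the first assertion follows.

For the second, apply Lemma 6.1 with $e_0=e_1=1$ and $e_2=3$. Let $\theta(0,t)=0$, and let $\theta(1,t)$ be 1 for $t\le0.8$ and 2 afterwards. Then $(v_1,v_2)$ equals $(1,1)$ up to $0.8$ and $(2,5)$ afterwards. By (6.3), the right side of (6.1) is

$$\Gamma(0.8)+\tfrac25\{\Gamma(1.8)-\Gamma(0.8)\}=0.2759\ldots.\qquad∎$$

**8. Final remarks.** The lower bounds allow the statistician to know $N$, while $\mathbf t^\epsilon$ does not use it. For two states, ignorance of the horizon therefore also costs nothing to first order.

Theorem 5.1 bounds the regret from above only. Van Ryzin bounds its absolute value, whereas $\mathbf t^\epsilon$ may do much better than the envelope on some sequences. As in [12], the states do not depend on past observations or actions.

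The condition $K\to\infty$ cannot be omitted from Theorem 6.1. For $K=1$ and zero-one loss the game is Cover's [5], with coefficient $(2\pi)^{-1/2}$. We have not determined the coefficient for other fixed $K$, or for three or more states, and we make no claim about the continuous case of [12].
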